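# When Must an Additive Adversary Act? Thresholds for Distribution Learning with Online Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution learning against adversaries that add points while the sample is being drawn. Let $F(t)$ be the share of its budget that an adversary may spend after seeing a $t$ fraction of the sample. We show that such adversaries defeat the same classes as fully adaptive ones if and only if $F(t)/(1-t)$ is unbounded. Spending at a constant rate is therefore the strongest schedule that falls short of full adaptivity. For adversaries that must stop before the end, only the stopping time matters: every learnable class has a critical fraction of the sample, and every fraction in $(0,1)$ occurs. We also show that Valiant's malicious noise lies strictly between oblivious and adaptive contamination on shuffled data, although it never prevents learning on ordered data.

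## 1 Introduction

Suppose that a class of distributions can be learned in total variation distance, and that an adversary adds a small fraction of points to the sample. Ben-David, Bie, Kamath and Lechner (2023) proved that the class remains learnable if the added points are independent of the sample. Lechner, Bie and Kamath (2025) proved that it can become unlearnable if the adversary first reads the whole sample. Their adversary plants the description of a second distribution, fitted to the sample, and the learner cannot tell which of the two came first.

That attack waits for the last sample point. Someone who contributes to a dataset during its collection cannot always wait.

> An *online adversary* sees the clean points one at a time and adds points along the way. Its *schedule* $F(t)$ bounds the share of its budget that it may spend after seeing a $t$ fraction of the sample. The learner receives the resulting multiset.

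The two known results concern the two extreme schedules. We ask about the others:

> *How late must an additive adversary act to obstruct learning, and how late to be as strong as a fully adaptive adversary?*

We determine both thresholds exactly. Table 1 shows the levels that we find between the extremes.

| Schedule | $\mathcal P_\theta$ | $\mathcal M^+$ | $\mathcal M$ |
|---|---|---|---|
| Oblivious | Yes | Yes | Yes |
| Stops at a fraction $\rho<1$ | Iff $\rho<\theta$ | Yes | Yes |
| $(1-t)^c$ with $c>1$ | No | Yes | Yes |
| $1-t$ (constant rate) | No | No | Yes |
| $(1-t)^c$ with $c<1$, or fully adaptive | No | No | No |

*Table 1. Are the classes of Section 4 robustly learnable?*

### 1.1 Results and techniques

Robust learning means reaching error $\alpha\eta+\varepsilon$ against budget $\eta$, for some constant $\alpha$.

**Theorem 1.1** (Informal version of Theorem 4.1, parts 3 and 4). *A schedule defeats the same classes as full adaptivity if and only if $F(t)/(1-t)$ is unbounded. There is a further threshold at the convergence of $\int_0^1F(t)(1-t)^{-2}\,dt$.*

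**Theorem 1.2** (Informal version of Theorem 4.1, parts 1 and 2). *Every learnable class has a critical fraction $\rho^*$. It is robustly learnable against a schedule that ends at $\rho\in(0,1)$ if and only if $\rho<\rho^*$, whatever the shape of the schedule. Every value of $\rho^*$ in $(0,1)$ occurs.*

The equivalences come from one reduction (Section 5). To compare two candidates, we pad a subsample with draws from their pointwise maximum. Under either candidate, most of the padding is clean data that the adversary has not seen. The attack therefore appears to have happened earlier than it did.

The separation at the constant rate uses samples that reveal *when* a point was forged (Section 7). Clean points satisfy a pairwise identity. A forged point can satisfy it with all earlier points, but violates it with half of the later ones. Each decoy therefore loses support at a rate that a constant-rate adversary cannot offset.

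We do not classify schedules completely. Those that last until the end and satisfy $F=O(1-t)$ give at least two notions of learnability, and we do not know whether they give more. Computational efficiency is not considered.

## 2 Related work

The closest work is Lechner et al. (2025). Our classes follow their design and that of Ben-David et al. (2023), in which a light atom names the distribution. Our lower bounds use their idea of planting a second such atom.

Blanc, Lange, Malik and Tan (2022) and Blanc and Valiant (2025) show that adaptive and oblivious additive adversaries are equivalent on finite domains, with an overhead that grows with the domain size. Blanc and Valiant deduce that malicious noise (Valiant, 1985) is equivalent to both. On countably infinite domains we find that the three models are distinct when the data is shuffled.

Canonne, Hopkins, Li, Liu and Narayanan (2023) give a polynomial gap between oblivious and adaptive contamination for Gaussian mean testing. Blanc, Huang, Malkin and Servedio (2026) separate malicious from nasty noise for efficient classification under a cryptographic assumption. Our separations are unconditional and concern learnability with any number of samples. To our knowledge, the dependence of learnability on the adversary's schedule has not been studied.

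We borrow several tools. The symmetric matrices come from the key distribution scheme of Blom (1984). Contaminating two distributions up to their pointwise maximum is the standard lower bound for Huber's model (Chen, Gao and Ren, 2018). We select among candidates by pairwise tests as in Birgé (2006). Lemma 3.1 is the sample compression argument of Littlestone and Warmuth (1986).

## 3 Setup

### 3.1 Preliminaries

Domains are countable, and $d$ denotes total variation distance. Samples are finite multisets, identified with their counting measures. Unions add multiplicities, and $\hat S=S/|S|$. For a measure $\mu$, we write $|\mu|$ for its mass and $\mu(g)=\sum_x\mu(x)g(x)$. The pointwise maximum is denoted by $\vee$.

A *learner* maps samples to distributions. A class $\mathcal C$ is *realizably learnable* if some learner $A$ has the following property. For all $\varepsilon,\delta\in(0,1)$ there is $m_0$ such that $\Pr_{S\sim p^m}[d(A(S),p)>\varepsilon]\le\delta$ for all $p\in\mathcal C$ and $m\ge m_0$. The family of these classes is $\mathcal L_{\rm re}$.

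For a finite measure $\mu$, let $\Pi(\mu)$ be the random multiset with independent $\mathrm{Poisson}(\mu(x))$ multiplicities. We use four standard facts.

- The union of independent $\Pi(\mu)$ and $\Pi(\nu)$ is distributed as $\Pi(\mu+\nu)$.
- Keeping each point $x$ of $\Pi(\mu)$ with probability $g(x)$ gives $\Pi(g\mu)$.
- For a distribution $p$, $\Pi(\kappa p)$ consists of $\mathrm{Poisson}(\kappa)$ independent draws from $p$.
- The laws of $\Pi(\mu)$ and $\Pi(\nu)$ are within distance $\|\mu-\nu\|_1$.

**Lemma 3.1.** *Fix $L$. Let $U\sim p^u$, and let $Q$ be a fixed multiset of at most $Lu$ points. A description $\omega$ consists of at most $L$ integers in $[0,Lu]$ and at most $L$ points. Attach to each description, independently of $U$, a number $\kappa_\omega\in[0,L]$ and $[0,1]$-valued functions $g_\omega$ on points and $f_\omega$ on samples. Then the maxima of*
$$|\hat U(g_\omega)-p(g_\omega)|\qquad\text{and}\qquad|\mathbb Ef_\omega(\Pi(\kappa_\omega\hat U))-\mathbb Ef_\omega(\Pi(\kappa_\omega p))|$$
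*over descriptions whose points occur in $U\cup Q$ tend to $0$ in probability as $u\to\infty$, at a rate depending only on $L$.*

The proof is in Appendix A.1.

### 3.2 Online adversaries

A *schedule* is a nonincreasing function $F:[0,1]\to[0,1]$ with $F(0)=1$. Its *horizon* is $\sup\{t:F(t)>0\}$. We write $\mathbf 1_r$ for the indicator of $[0,r]$.

Let $X_1,\dots,X_m$ be independent draws from $p$. At each stage $i=0,\dots,m$, a possibly randomized adversary who knows $p$, $m$ and $X_1,\dots,X_i$ adds a multiset $Z_i$. It has *budget $\eta$ on $F$* if, always,
$$\sum_{l\ge i}|Z_l|\le\eta\,F(i/m)\,m\qquad\text{for every }i.$$
The learner receives only the multiset $T$ of all clean and added points. We write $N=|T|$.

**Definition 3.2.** Let $\alpha\ge1$. A learner $A$ is *$\alpha$-robust for $\mathcal C$ on $F$* if for all $\varepsilon,\delta\in(0,1)$ there is $m_0$ such that
$$\Pr[d(A(T),p)>\alpha\eta+\varepsilon]\le\delta$$
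for all $m\ge m_0$, $p\in\mathcal C$, $\eta\ge0$ and adversaries with budget $\eta$ on $F$. The family of classes with such a learner, for some $\alpha$, is $\mathcal L(F)$.

If $G\le CF$ for a constant $C$, then $\mathcal L(F)\subseteq\mathcal L(G)$. With $\mathcal L_{\rm ad}=\mathcal L(\mathbf 1_1)$, we always have $\mathcal L_{\rm ad}\subseteq\mathcal L(F)\subseteq\mathcal L_{\rm re}$.

The family $\mathcal L_{\rm ad}$ is adaptive additive learnability in the sense of Lechner et al. (2025). Their adversaries add a fixed number of points, which makes no difference: a learner can pad $T$ to the next size $\lceil(1+\varepsilon)^k\rceil$ and take a union bound over $O(1/\varepsilon)$ sizes. Knowledge of $p$ is also immaterial, since the guarantee covers every pair of distribution and adversary.

**Conventions.** Budgets above $1$ are vacuous, so we assume $m\le N\le2m$. It suffices to construct a learner for each $(\varepsilon,\delta)$ separately, with error $O(\eta+\varepsilon)$. These learners combine by taking $\varepsilon=\delta=2^{-k}$ with $k$ growing slowly in $N$. In upper bounds, $o(1)$ and "with high probability" refer to $m\to\infty$ with $\varepsilon$ fixed, uniformly in $p$, $\eta$ and the adversary.

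## 4 Three realizable classes with online adversaries

For $\mathcal C\in\mathcal L_{\rm re}$, define the *critical horizon*
$$\rho^*(\mathcal C)=\sup\{r\in[0,1]:\mathcal C\in\mathcal L(\mathbf 1_r)\}.$$

**Theorem 4.1.** *Let $F$ be a schedule with horizon $\rho$.*

1. *$\mathcal L(F)=\mathcal L_{\rm re}$ if and only if $\rho=0$.*
2. *If $0<\rho<1$, then $\mathcal L(F)=\{\mathcal C\in\mathcal L_{\rm re}:\rho^*(\mathcal C)>\rho\}$. Every $\theta\in(0,1)$ is the critical horizon of some class.*
3. *$\mathcal L(F)=\mathcal L_{\rm ad}$ if and only if $\sup_{t<1}F(t)/(1-t)=\infty$.*
4. *There is a class, independent of $F$, that belongs to $\mathcal L(F)$ if and only if $\int_0^1F(t)(1-t)^{-2}\,dt<\infty$.*

The proof is completed in Section 7.1. We first describe the classes.

**The template.** Start from a countable set of *keys* $\vartheta$, each with a distribution $u_\vartheta$. The domain consists of a point $o$ and disjoint *blocks*, with $k=k(j)$ blocks at each *level* $j\ge2$. Every block contains a copy of the supports of all the $u_\vartheta$ and a separate *label* point for each key. Put $\beta=1/(jk)$. A member of the class is specified by a level $j$ and one key for each block of that level:
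$$p=\Big(1-\frac1j-\frac1{j^2}\Big)\delta_o+\sum_{b=1}^k\beta\Big(u_{\vartheta_b}+\frac1j\,\delta_{\text{label of }\vartheta_b}\Big),$$
where the $b$th term is placed in block $b$ of level $j$.

**The classes.** In each case keys of all dimensions $n\ge1$ are allowed.

- **$\mathcal P_\theta$, for $\theta\in(0,1)$.** Here $k=1$ and keys are vectors $w\in\mathbb F_2^n$. A draw from $u_w$ is a pair $(a,y)$ with $a$ uniform in $\mathbb F_2^n$. With probability $\theta$ it is *noiseless*, meaning $y=\langle w,a\rangle$. Otherwise $y$ is a uniform bit.
- **$\mathcal M$.** Here $k=1$ and keys are symmetric matrices $M\in\mathbb F_2^{n\times n}$. The distribution $u_M$ is uniform on $B_M=\{(a,Ma):a\in\mathbb F_2^n\}$.
- **$\mathcal M^+$.** This has the same keys as $\mathcal M$, with $k=j$.

**The learner.** Within a block, the *score* of a vector $w$ is $\sum(-1)^{y+\langle w,a\rangle}$, summed over the pairs $(a,y)$ in $T$ of matching dimension. The score of a matrix $M$ is the number of points of $T$ in $B_M$.

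Let $\hat\jmath$ be the level containing the most points of $T$. If it contains fewer than $N/(4\hat\jmath)$ points, output $\delta_o$. Otherwise, in each of its blocks, choose a key of highest score among those whose label occurs at least $N^{3/4}$ times, or any key if there is none. Output the corresponding member of the class.

In a block of the true level, a *rival* is a false key whose label occurs at least $N^{3/4}$ times and whose score is at least that of the true key.

**Lemma 4.2.** *Fix $c\in(0,1/4]$. Suppose that $p$ has level $j$ and that at most $\eta m$ points are added. The following holds with high probability. If $j\le1/\varepsilon$ and $\eta\le c/j$, the error is at most $2\beta$ times the number of blocks with a rival. Otherwise the error is $O(\varepsilon+\eta/c)$.*

*Proof.* In the first case, level $j$ contains at least $m/j$ points and every other level at most $m/(4j)$. Every true label occurs $\Omega(m)$ times. So $\hat\jmath=j$, the size test is passed, and blocks without a rival are decoded correctly. Each block has mass at most $2\beta$.

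In the second case, $1/j\le\varepsilon+\eta/c$. At most a $2/j+\eta+\varepsilon$ fraction of $T$ differs from $o$. Hence either the output is $\delta_o$ or $1/(4\hat\jmath)\le2/j+\eta+\varepsilon$. Both $p$ and the output thus give mass $1-O(\varepsilon+\eta/c)$ to $o$. ∎

**Attacks.** In lower bounds we draw $p\in\mathcal C$ at random. Clean points arrive during the time interval $[0,1]$ as a Poisson process of intensity $\lambda p$, and $\lambda\to\infty$. Given the arrival times, an adversary acting at fixed times is an online adversary. With high probability $m=(1+o(1))\lambda$, and the adversary has seen $(s+o(1))m$ points at time $s$. It stops if it would exceed its budget, which in our attacks has probability $o(1)$.

**Lemma 4.3.** *Suppose that an attack with budget $\eta$ on $F$ also produces $p'\in\mathcal C$, with $d(p,p')\ge\gamma$ with high probability. Suppose that the laws of $(p,p',T)$ and $(p',p,T)$ are within distance $o(1)$. Then no learner is $\alpha$-robust on $F$ for $\alpha<\gamma/(2\eta)$.*

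*Proof.* The events $d(A(T),p)\ge\gamma/2$ and $d(A(T),p')\ge\gamma/2$ have the same probability up to $o(1)$, and their union has probability $1-o(1)$. So the first has probability at least $1/2-o(1)$, although $m\to\infty$. ∎

## 5 General technique for extending a learner to later adversaries

**Theorem 5.1.** *Let $A$ be $\alpha$-robust for $\mathcal C$ on $F$. Let $r,\sigma\in(0,1]$ and $t\in(0,1)$ satisfy $r/(1+\sigma)<t$ and $\phi:=F(t)>0$. Then $\mathcal C\in\mathcal L(\mathbf 1_r)$ in each of the following cases:*

- *(a) $r=1$ and $\sigma\le\phi/(12\alpha)$;*
- *(b) $r<1$ and $\sigma\le1/(12\alpha)$.*

*Proof sketch.* To compare candidates $h$ and $h'$, run $A$ on $\Pi(\lambda\hat T+\sigma\lambda(h\vee h'))$ for a large constant $\lambda$. Suppose $h$ is correct. The part $\sigma\lambda h$ is unseen clean data, so the adversary now appears to stop before time $t$.

The remaining padding has mass $\sigma\lambda\,d(h,h')$ and counts as corruption. Charged to time $t$, it causes error $O(\alpha\sigma d(h,h')/\phi)$. In case (a), this is too small to reverse the comparison.

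In case (b), the correct candidate can be imitated by the unseen part of the sample. We discard all candidates that have no such imitation inside $T$. The extra padding can then be replaced by points of $T$. Those that are clean could have been generated before the sample was drawn, so they are charged to time $0$. This removes the factor $1/\phi$.

The full proof is in Appendix A.2.

**Corollary 5.2.** *If $\sup_{t<1}F(t)/(1-t)=\infty$, then $\mathcal L(F)=\mathcal L_{\rm ad}$.*

*Proof.* Given an $\alpha$-robust learner, choose $t<1$ with $F(t)\ge24\alpha(1-t)$, and put $\sigma=2(1-t)$. Then $t>1/2$, so $1/(1+\sigma)<t$. Case (a) applies. ∎

**Corollary 5.3.** *If $F$ has horizon $\rho\in(0,1)$ and $\mathcal C\in\mathcal L(F)$, then $\rho^*(\mathcal C)>\rho$.*

*Proof.* Put $\sigma=1/(12\alpha)$. Choose $r\in(\rho,1)$ with $r/(1+\sigma)<\rho$, and choose $t$ strictly between $r/(1+\sigma)$ and $\rho$. Case (b) applies. ∎

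## 6 Adversaries that stop early

The next proposition adapts the subset enumeration of Ben-David et al. (2023).

**Proposition 6.1.** *Let $\mathcal C\in\mathcal L_{\rm re}$. Then $\mathcal C\in\mathcal L(\mathbf 1_0)$. Moreover, a learner that receives the points in their order of arrival can be $4$-robust on every schedule.*

*Proof.* We use the minimum distance estimate (Devroye and Lugosi, 2001, Chapter 6). From a finite list $\mathcal H$ and a probability measure $\mu$, it selects $h\in\mathcal H$ such that, for every $p$,
$$d(h,p)\le3\min_{h'\in\mathcal H}d(h',p)+2\max_B|\mu(B)-p(B)|.$$
Here $B$ ranges over the sets $\{h'>h''\}$ with $h',h''\in\mathcal H$. Let $n_0$ points suffice for a realizable learner to reach accuracy $\varepsilon$ with failure probability $\delta/2$.

For $\mathbf 1_0$, let $\mathcal H$ consist of its outputs on all $n_0$-point subsets of $T$, and let $\mu=\hat T$. Each $B$ is described by $2n_0$ points, and the added points are independent of the sample. Lemma 3.1 bounds the last maximum by $\eta+o(1)$.

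For ordered data we may assume $\eta\le1/4$. Build $\mathcal H$ from the first half of the stream, and let $\mu$ be the empirical measure of the second half. Each half contains at least $m/4-1$ clean points. For each of the at most $2m$ possible cut positions, the clean points after the cut are fresh draws, given everything before it. Hoeffding's inequality and a union bound over the cuts and the sets $B$ bound the last maximum by $2\eta+o(1)$. ∎

**Proposition 6.2.** *$\mathcal P_\theta\in\mathcal L(\mathbf 1_r)$ for $r<\theta$, and $\mathcal P_\theta\notin\mathcal L(\mathbf 1_r)$ for $r>\theta$.*

*Proof.* Let $r<\theta$, and apply Lemma 4.2 with $c=(\theta-r)/4$. Assume $j\le1/\varepsilon$ and $\eta\le c/j$. The true key scores at least $(\theta/j-\eta-o(1))m$.

There are at most $m$ false labels, all determined by stage $\lfloor rm\rfloor$. The clean points up to that stage contribute at most $(r/j+o(1))m$ to any score. Each later clean point contributes mean zero to the score of a false key. By Hoeffding's inequality and a union bound, every false key with a label in $T$ scores at most $(r/j+\eta+o(1))m$. So there is no rival.

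Now let $r>\theta$. Fix $j$, put $n=\lceil3\lambda\rceil$, and draw $w\in\mathbb F_2^n$ uniformly. At time $\theta$, the adversary picks $w'$ uniformly among the solutions of all equations $\langle w',a\rangle=y$ seen so far. It adds $\mathrm{Poisson}(\lambda/j^2)$ copies of the label of $w'$, within budget $2/j^2$ on $\mathbf 1_r$.

Condition on the sampled vectors $a$, which are linearly independent with high probability. Each pair $(a,y)$ carries two independent $\mathrm{Bernoulli}(\theta)$ flags, "noiseless" and "seen". Given the flags, the bits $y$ are uniform. Given these bits too, $w$ and $w'$ are independent and uniform among the solutions of the noiseless and the seen equations, respectively. The two label counts are independent with the same law. The experiment is therefore symmetric in $w$ and $w'$.

With high probability $w'\ne w$, and then the corresponding members satisfy $d(p,p')\ge\theta/(2j)$. Lemma 4.3 excludes every $\alpha<\theta j/8$, and $j$ is arbitrary. ∎

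## 7 Adversaries that act until the end

We first show that a rival matrix requires many late additions.

**Lemma 7.1.** *Let $p$ belong to $\mathcal M$ or $\mathcal M^+$ and have level $j\le1/\varepsilon$. Let an online adversary add at most $m$ points. With high probability, for every block with a rival there is a stage $i$ such that at least $\max\{\beta(m-i)/4,\;m^{3/4}\}$ points are added to that block at stages $i,\dots,m$.*

*Proof.* Consider a block with true key $M$. To each point $z$ of the block with $p(z)=0$, assign a set $E_z\subseteq B_M$ as follows.

- If $z$ is the label of $M'$, let $E_z=B_M\setminus B_{M'}$.
- If $z$ is a pair of a different dimension, let $E_z=B_M$.
- If $z=(x,y)$ has the dimension of $M$, so that $y\ne Mx$, let $E_z=\{(a,Ma):\langle a,y+Mx\rangle=1\}$.

In each case $p(E_z)\ge\beta/2$. Moreover, $E_z$ is disjoint from $B_{M'}$ whenever $z$ is the label of $M'$ or lies in $B_{M'}$. Only the third case needs checking. If $y=M'x$ and $M'a=Ma$, the symmetry of both matrices gives
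$$\langle a,y\rangle=\langle M'a,x\rangle=\langle Ma,x\rangle=\langle a,Mx\rangle .$$

The set $E_z$ is determined when $z$ is added. Apply Hoeffding's inequality and a union bound over the added points. With high probability, each such $z$ added at a stage $i$ is followed by at least $\beta(m-i)/2-m^{2/3}$ clean points in $E_z$.

Let $M'$ be a rival. Let $Q$ consist of the points of $T$ in this block that equal the label of $M'$ or lie in $B_{M'}\setminus B_M$. All of them were added, and $|Q|\ge m^{3/4}$. Let $z$ be the earliest, added at stage $i$. Points in $E_z$ count towards the score of $M$ but not that of $M'$. Since $M'$ scores at least as much as $M$, we get $|Q|\ge\beta(m-i)/2-m^{2/3}$. As $|Q|\ge m^{2/3}$, this gives $|Q|\ge\beta(m-i)/4$. ∎

**Attacking a block at time $s$.** Put $n=\lceil3\lambda\rceil$, and let the key $M$ be a uniform symmetric matrix. At time $s$, the adversary picks a uniform nonzero $v$ orthogonal to all vectors $a$ seen in the block. Such a $v$ exists with high probability. It sets $M'=M+vv^{\top}$, so that $d(u_M,u_{M'})=1/2$. It adds
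$$\Pi\big(\lambda(1-s)\beta\,(u_{M'}-u_M)_+\big)$$
and $\mathrm{Poisson}(\lambda\beta/j)$ copies of the label of $M'$. The expected number of added points is
$$\lambda\beta\Big(\frac{1-s}2+\frac1j\Big).\tag{1}$$

The seen vectors and $v$ are independent of $M$. Given them, the pair $(M,M')$ is therefore exchangeable. Given also $M$, the block consists of three independent parts:

- the seen pairs $(a,Ma)=(a,M'a)$;
- the multiset $\Pi(\lambda(1-s)\beta(u_M\vee u_{M'}))$;
- independent, identically distributed numbers of copies of the two labels.

This description is symmetric in $M$ and $M'$. Different blocks are independent. So the symmetry required by Lemma 4.3 holds when any set of blocks is attacked, each at its own time.

**Proposition 7.2.** *$\mathcal M\notin\mathcal L_{\rm ad}$. On the other hand, $\mathcal M$ can be learned to error $O(\eta+\varepsilon)$ against online adversaries satisfying*
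$$\sum_{l\ge i}|Z_l|\le\eta(m-i)+m^{2/3}\quad\text{for all }i.\tag{2}$$

*Proof.* Attack the single block of level $j$ at time $1$. By (1), budget $2/j^2$ suffices, while $d(p,p')\ge1/(2j)$. Apply Lemma 4.3 with $j$ arbitrarily large.

For the upper bound, use Lemma 4.2 with $c=1/9$ and total budget $\eta+m^{-1/3}$. Suppose there is a rival in its first case. Lemma 7.1 and (2) give a stage $i$ with
$$\eta(m-i)\ge\tfrac12\max\{(m-i)/(4j),\;m^{3/4}\}.$$
This forces $i<m$ and $\eta\ge1/(8j)$, contradicting $\eta\le1/(9j)$. ∎

**Proposition 7.3.** *$\mathcal M^+\in\mathcal L(F)$ if and only if $\int_0^1F(t)(1-t)^{-2}\,dt<\infty$.*

*Proof.* Put $f_i=F(1-2^{-i})$. By monotonicity, the integral is finite if and only if $\Sigma_F=\sum_{i\ge0}2^if_i$ is finite.

Suppose $\Sigma_F<\infty$. Then $F(1)=0$, so nothing is added at stage $m$. Give weight $1/(m-l)$ to each point added at stage $l$. At most $\eta mf_i$ added points have $2^{-i-1}m<m-l\le2^{-i}m$. The total weight is therefore at most $2\eta\Sigma_F$. By Lemma 7.1, each block with a rival receives weight at least $\beta/4$. Lemma 4.2, with $c=1/4$, bounds the error by $16\eta\Sigma_F+O(\eta+\varepsilon)$.

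Suppose $\Sigma_F=\infty$. Fix $I$. Put $x_i=f_i-f_{i+1}$ for $1\le i<I$, and $x_I=f_I$. Then
$$\Sigma:=\sum_{i=1}^I2^ix_i\ \ge\ \frac12\sum_{i=1}^I2^if_i,$$
which tends to infinity with $I$. Take $j=2^I$, so $\beta=1/j^2$. In round $i=1,\dots,I$, at time $1-2^{1-i}$, attack $\lfloor j2^ix_i/\Sigma\rfloor$ blocks not attacked before.

By (1), each block of round $i$ costs at most $2^{1-i}\lambda/j^2$ points in expectation. Rounds $i,\dots,I$ together thus cost at most $2\lambda f_i/(j\Sigma)$ in expectation. With high probability, round $i$ occurs before stage $(1-2^{-i})m$. So budget $\eta=3/(j\Sigma)$ on $F$ suffices.

The number of attacked blocks is between $j-I\ge j/2$ and $j$. Hence $d(p,p')\ge1/(4j)$. Lemma 4.3 excludes every $\alpha<\Sigma/24$, and $I$ is arbitrary. ∎

### 7.1 Proof of Theorem 4.1

*Part 1.* If $\rho=0$, then $F=\mathbf 1_0$ and Proposition 6.1 applies. If $\rho>0$, choose $0<\theta<r<\rho$. Since $\mathbf 1_r\le F/F(r)$, we have $\mathcal L(F)\subseteq\mathcal L(\mathbf 1_r)$. By Proposition 6.2, $\mathcal P_\theta$ lies in $\mathcal L_{\rm re}$ but not in $\mathcal L(F)$.

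*Part 2.* One inclusion is Corollary 5.3. Conversely, if $\rho^*(\mathcal C)>\rho$, then $\mathcal C\in\mathcal L(\mathbf 1_r)$ for some $r>\rho$, and $F\le\mathbf 1_r$. Proposition 6.2 gives $\rho^*(\mathcal P_\theta)=\theta$.

*Part 3.* One direction is Corollary 5.2. If the supremum is finite, then $F\le C(1-t)$ on $[0,1]$ for some $C$. Proposition 7.2 gives $\mathcal M\in\mathcal L(F)\setminus\mathcal L_{\rm ad}$.

*Part 4* is Proposition 7.3. ∎

In *malicious noise* there are $N$ rounds. Each is given to the adversary independently with probability $\eta$, and it then supplies any point, knowing $p$, $N$ and the past. The other rounds produce draws from $p$. Robust learnability is defined as before.

**Corollary 7.4.** *If the learner sees the order of the rounds, every realizably learnable class is robustly learnable under malicious noise. If it sees only the multiset, the robustly learnable classes form a family strictly between $\mathcal L_{\rm ad}$ and $\mathcal L_{\rm re}$.*

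*Proof.* We may assume $\eta\le1/4$. Condition on which rounds are adversarial, and let $m$ be the number of clean rounds. With high probability, every final segment of $\ell$ rounds contains at most $\eta\ell+N^{0.6}$ adversarial ones. The adversary is then an online adversary satisfying (2) with $2\eta$ in place of $\eta$. This proves the first claim, by Proposition 6.1. It also shows that the second family contains $\mathcal L_{\rm ad}$ and $\mathcal M$.

The second family does not contain $\mathcal P_{1/2}$. Choose $\eta$ with $\eta/(1-\eta)=2/j^2$, and draw $N\sim\mathrm{Poisson}(\lambda/(1-\eta))$. The adversary assigns sorted uniform times to the rounds. Clean and adversarial rounds then form independent Poisson processes of rates $\lambda$ and $2\lambda/j^2$.

Before time $1/2$ the adversary plays $o$. Afterwards it plays the label of the key $w'$ from Proposition 6.2. This reproduces that attack, with an independent number of extra copies of $o$. The argument of Lemma 4.3 applies, with $\eta\le2/j^2$ and $\gamma=1/(4j)$. ∎

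## References

- S. Ben-David, A. Bie, G. Kamath, T. Lechner. Distribution learnability and robustness. NeurIPS, 2023.
- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- G. Blanc, Y. Huang, T. Malkin, R. Servedio. Is nasty noise actually harder than malicious noise? SODA, 2026.
- G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. COLT, 2022.
- G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. STOC, 2025.
- R. Blom. An optimal class of symmetric key generation systems. EUROCRYPT, 1984.
- C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. FOCS, 2023.
- M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.
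- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- T. Lechner, A. Bie, G. Kamath. On the learnability of distribution classes with adaptive adversaries. ICML, 2025. arXiv:2509.05137.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- L. Valiant. Learning disjunctions of conjunctions. IJCAI, 1985.

## A Proofs

### A.1 Proof of Lemma 3.1

Fix the integers of a description and the positions of its points in $U\cup Q$. There are polynomially many choices in $u$. Condition on the points at these positions, and remove from $U$ those that belong to it. This changes $\hat U$ by $O(L/u)$ in $\ell_1$, so it changes both quantities by $O_L(1/u)$. The remaining $u'\ge u-L$ points are independent draws from $p$, and $\omega$ is now fixed.

Hoeffding's inequality handles $g_\omega$. Changing one remaining point changes $\mathbb Ef_\omega(\Pi(\kappa_\omega\hat U))$ by at most $2L/u'$. The mean of this quantity is within $L^2/u'$ of $\mathbb Ef_\omega(\Pi(\kappa_\omega p))$. Indeed, $\mathrm{Poisson}(\kappa_\omega)$ uniform draws from $u'$ positions repeat a position with probability at most $L^2/u'$.

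By McDiarmid's inequality, a deviation of any fixed positive size has probability $e^{-\Omega(u)}$. A union bound completes the proof. ∎

### A.2 Proof of Theorem 5.1

Fix $\varepsilon,\delta\in(0,1)$. Below, $\lambda$ is a sufficiently large constant, depending on $\varepsilon$, $A$ and the parameters of the theorem. It does not depend on $m$, $p$ or $\eta$. Put $\xi=\min\{\varepsilon,1/(100\lambda)\}$. Choose $n_0$ so that $A$ has accuracy $\xi$ on $n_0$ clean points, except with probability $\delta/2$.

**The guarantee of $A$ on Poisson samples.** For integers $e,\ell\ge0$ and a real $\upsilon\ge0$, define
$$\varrho(e,\ell)=\frac{3\alpha(e+\ell/\phi)}{\lambda}+\varepsilon,$$
$$\psi_{e,\ell,\upsilon}(W)=\sup_{|R'|\le\ell}\Pr\big[d\big(A(W\cup R'\cup\Pi(\upsilon p)),p\big)>\varrho(e,\ell)\big].$$
Suppose $\kappa+\upsilon\ge\lambda/2$ and $\kappa/(\kappa+\upsilon)\le r/(1+\sigma)$. We claim that every fixed multiset $Y$ with $|Y|\le e$ satisfies
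$$\mathbb E\,\psi_{e,\ell,\upsilon}(Y\cup\Pi(\kappa p))\le0.05.\tag{3}$$

Let $K'\sim\Pi(\kappa p)$ and $U'\sim\Pi(\upsilon p)$ be independent, and put $m'=|K'|+|U'|$. For large $\lambda$, we have $m'\ge\lambda/3$ and $|K'|\le tm'$, except with probability $0.01$. Condition on such sizes. Consider the adversary that adds $Y$ at stage $0$. After seeing $K'$, it adds a set $R'$ within $0.01$ of the supremum defining $\psi_{e,\ell,\upsilon}(Y\cup K')$. This adversary has budget $3(e+\ell/\phi)/\lambda$ on $F$. For large $\lambda$, the guarantee of $A$ with failure probability $0.01$ gives (3).

**The new learner.** Let $\mathcal H=\{A(W):W\subseteq T,\ |W|=n_0\}$. For $h,h'\in\mathcal H$ define
$$g_{h,h'}=(1-h/h')_+,\qquad\chi_{h,h'}(W)=\mathbb 1\big[d(A(W),h)\ge d(h,h')/2\big],$$
with $g_{h,h'}=0$ where $h'$ vanishes. Then $h+g_{h,h'}h'=h\vee h'$ and $h'(g_{h,h'})=d(h,h')$. For a probability measure $\nu$, put
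$$\pi_{h,h'}(\nu)=\mathbb E\,\chi_{h,h'}\big(\Pi(\lambda\hat T+\sigma\lambda h+\sigma\lambda g_{h,h'}\nu)\big).$$
From here on, expectations are over the Poisson samples only.

Say that $h'$ *challenges* $h$ if $\pi_{h,h'}(h')\ge1/2$. The quantities $\pi_{h,h'}(h')$ and $\pi_{h',h}(h)$ use the same intensity, and $\chi_{h,h'}+\chi_{h',h}\ge1$. So of any two candidates, equal or not, at least one challenges the other.

In case (a), every candidate is *admissible*. In case (b), $h'$ is admissible if it has a *witness*: a multiset $V\subseteq T$ with $|V|\ge(1-r)N/2$ such that, for all $h\in\mathcal H$,
$$\hat V(g_{h,h'})\le d(h,h')+2\varepsilon,\qquad|\pi_{h,h'}(h')-\pi_{h,h'}(\hat V)|\le0.1.\tag{4}$$

For admissible $h$, let $\Delta(h)$ be its largest distance to an admissible challenger. The learner outputs an admissible $\hat h$ minimizing $\Delta$, or anything if there is none. For every admissible $h$, one of $h$ and $\hat h$ challenges the other. Hence
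$$d(\hat h,h)\le\max\{\Delta(h),\Delta(\hat h)\}=\Delta(h).\tag{5}$$

Now let the adversary have budget $\eta$ on $\mathbf 1_r$. Write $T=K\cup U\cup R$, where $K$ consists of the first $\lfloor rm\rfloor$ clean points, $U$ of the other clean points, and $R$ of the added points. The sample $U$ is independent of $(K,R)$, and is empty in case (a). Put $h^*=A(\{X_1,\dots,X_{n_0}\})$. Except with probability $\delta/2$, we have $d(h^*,p)\le\xi$, and we work on this event.

We apply Lemma 3.1 in two ways, with $L$ a large constant:

- to $U$, with $Q=K\cup R$, in case (b);
- to $K$, with $Q=U$, in both cases.

Its conclusions hold with high probability, simultaneously for all functions used below.

**Step 1: $h^*$ is admissible.** In case (b), take $V=U$. Its size is at least $(1-r)m\ge(1-r)N/2$. Each $g_{h,h^*}$ is described by $2n_0$ points of $T$. Therefore
$$\hat U(g_{h,h^*})\le p(g_{h,h^*})+o(1)\le d(h,h^*)+\xi+o(1),$$
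which gives the first part of (4).

For the second part, condition on $W\sim\Pi(\lambda\hat T)$. It has at most $3\lambda$ points, except with probability $0.01$. Consider the function that thins its argument by $g_{h,h^*}$, adds $W$ and $\Pi(\sigma\lambda h)$, and returns the expectation of $\chi_{h,h^*}$. It is described by at most $3\lambda+2n_0$ points of $T$. Lemma 3.1 gives
$$|\pi_{h,h^*}(\hat U)-\pi_{h,h^*}(p)|\le0.01+o(1).$$
Replacing $p$ by $h^*$ changes the intensity by at most $2\sigma\lambda\xi\le0.02$ in $\ell_1$. This proves (4).

**Step 2: admissible challengers of $h^*$ are close to it.** Let $h'$ be one. Write $D=d(h^*,h')$, $g=g_{h^*,h'}$ and $\chi=\chi_{h^*,h'}$. We split the corruption into an early part $\mu_1$ and a late part $\mu_2$.

In case (a), put $\mu_1=0$ and $\mu_2=\frac\lambda NR+\sigma\lambda gh'$. Then
$$|\mu_1|=0,\qquad|\mu_2|\le\lambda(\eta+\sigma D).\tag{6a}$$

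In case (b), split a witness of $h'$ as $V=V_1\cup V_2$, with $V_1\subseteq K\cup U$ and $V_2\subseteq R$. Put $\mu_1=\sigma\lambda gV_1/|V|$ and $\mu_2=\frac\lambda NR+\sigma\lambda gV_2/|V|$. By (4) and the size of $V$,
$$|\mu_1|\le\sigma\lambda(D+2\varepsilon),\qquad|\mu_2|\le\frac{3\lambda\eta}{1-r}.\tag{6b}$$

Let $K'\sim\Pi(\frac\lambda NK)$, $Y\sim\Pi(\mu_1)$ and $R'\sim\Pi(\mu_2)$ be independent, and let $W$ be their union. Its expected size is at most $2\lambda$. Since $h'$ challenges $h^*$, and by (4) in case (b),
$$\mathbb E\,\chi\big(W\cup\Pi(\tfrac\lambda NU+\sigma\lambda h^*)\big)\ge0.4 .$$

In case (b), $W$ consists of points of $T$, and has at most $3\lambda$ of them except with probability $0.01$. Conditioning on $W$ as in Step 1, we may replace $\frac\lambda NU$ by $\frac{\lambda|U|}Np$ at a cost of $0.01+o(1)$. In both cases, replacing $\sigma\lambda h^*$ by $\sigma\lambda p$ costs at most $0.02$. With $\upsilon=\lambda|U|/N+\sigma\lambda$, we obtain
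$$\mathbb E\,\chi\big(K'\cup Y\cup R'\cup\Pi(\upsilon p)\big)\ge0.35.\tag{7}$$

Put $e=\lfloor|\mu_1|+\varepsilon\lambda\rfloor$ and $\ell=\lfloor|\mu_2|+\varepsilon\lambda\rfloor$. Both are at most $3\lambda$. By Chebyshev's inequality, for large $\lambda$ we have $|Y|\le e$ and $|R'|\le\ell$, except with probability $0.02$.

Suppose that $D/2-\xi>\varrho(e,\ell)$. Then $\chi=1$ implies that the output of $A$ is more than $\varrho(e,\ell)$ from $p$. By (7), some multiset $Y_0$ of at most $e$ points, all occurring in $K\cup U$, satisfies
$$\mathbb E\,\psi_{e,\ell,\upsilon}\big(Y_0\cup\Pi(\kappa\hat K)\big)\ge0.33,\qquad\text{where }\kappa=\lambda|K|/N.$$

For fixed $p$ and $m$, the function $\psi_{e,\ell,\upsilon}(Y_0\cup\cdot)$ and the number $\kappa$ are described by the integers $N,e,\ell$ and the clean points in $Y_0$. The points of $R$ do not enter the description, because $\psi$ takes a supremum over the late additions. So Lemma 3.1, applied to $K$, lets us replace $\hat K$ by $p$ at a cost of $o(1)$. On the other hand,
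$$\kappa+\upsilon=\lambda\Big(\frac mN+\sigma\Big)\ge\frac\lambda2,\qquad\frac\kappa{\kappa+\upsilon}=\frac{|K|}{m+\sigma N}\le\frac r{1+\sigma}.$$
This contradicts (3). We conclude that
$$D\le2\varrho(e,\ell)+2\xi\le\frac{6\alpha}{\lambda}\Big(|\mu_1|+\frac{|\mu_2|}{\phi}\Big)+O(\alpha\varepsilon/\phi).$$

Substitute (6a) or (6b). The coefficient of $D$ on the right is $6\alpha\sigma/\phi$ in case (a) and $6\alpha\sigma$ in case (b). By hypothesis it is at most $1/2$. Hence
$$\Delta(h^*)\le O(\alpha\varepsilon/\phi)+\begin{cases}12\alpha\eta/\phi&\text{in case (a)},\\[2pt]36\alpha\eta/((1-r)\phi)&\text{in case (b)}.\end{cases}$$
By (5), $d(\hat h,p)\le\Delta(h^*)+\xi$, except with probability $\delta/2+o(1)$. Therefore $\mathcal C\in\mathcal L(\mathbf 1_r)$. ∎
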